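# A Dichotomy for the Design of Strategyproof Ordinal Mechanisms with Indifferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random mechanisms for a fixed set of alternatives and any number of agents, on a common preference domain that contains all strict orders. The domain has a *tie cycle* if the pairs tied in one or two of its orders contain a cycle. Without a tie cycle, we characterize all strategyproof mechanisms, and we show that an optimal one for an explicitly listed prior over profiles can be found in polynomial time. With a tie cycle, the same design problem is EXP-complete, and approximating it to inverse polynomial additive error is PSPACE-hard. In particular, on the full domain of weak preferences over three or more alternatives, the problem has no polynomial-time algorithm. For three alternatives, the hardness is caused by a single report: complete indifference.

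**JEL:** C63, D71, D82

## 1 Introduction

An ordinal mechanism collects rankings from agents and selects a lottery over alternatives. It is *strategyproof* if no agent can gain from a false ranking, whatever utilities lie behind the true one. Agents often regard some alternatives as equally good, and some have no opinion at all. Mennle and Seuken (2020) showed that, when such indifferences are allowed, strategyproofness is equivalent to three axioms on *separations*, which split one indifference class in two. They had two aims: to see what strategyproof mechanisms look like, and to make strategyproofness usable as a constraint in automated mechanism design. Their axioms concern one agent at a time, and both questions return when there are many agents.

First, the axioms do not say how the influence of different agents can be combined. For strict preferences, Gibbard (1977) gave the answer: every strategyproof mechanism is a mixture of mechanisms that listen to one agent and mechanisms that decide between two alternatives. His theorem does not cover profiles with ties.

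Second, the natural linear program for an optimal mechanism has variables for every profile (Conitzer and Sandholm, 2002; Mennle and Seuken, 2016). It is exponential in the number of agents, even if there are three alternatives and the designer's prior is a short list of profiles. For auctions with explicitly listed priors, this growth can be avoided (Dobzinski et al., 2011). One may hope that better axioms would also avoid it here.

In this paper, we determine when this hope is justified, for every fixed domain that contains the strict orders. The answer depends on whether the pairs tied in one or two admissible orders can form a cycle. If they cannot, an additive form of Gibbard's decomposition describes all strategyproof mechanisms (Theorem 1), and optimal design for a listed prior takes polynomial time. If they can, the design problem is EXP-complete (Theorem 2). Since P ≠ EXP, no reformulation of strategyproofness can then give a polynomial-time method. This applies to the full domain of weak preferences as soon as there are three alternatives.

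Ties are known to cause other difficulties. They obstruct efficient extensions of random dictatorship (Brandl et al., 2016), and they make the probabilities of random serial dictatorship #P-hard to compute when the number of alternatives grows (Aziz et al., 2013). Representations of Gibbard's type on restricted domains are studied in *Rows and Columns* (2026). We know of no earlier hardness result for optimizing over all strategyproof random ordinal mechanisms with a fixed set of alternatives. The strict case of our algorithm is an easy consequence of Gibbard's theorem.

## 2 Model

Let $M$ be a set of $m\ge2$ alternatives. A *preference order* $R$ is a weak order on $M$, with strict part $P$ and indifference part $I$. Let $\mathcal L$ be the set of strict orders. A *refinement* of $R$ is a strict order obtained by breaking its ties. A *swap* exchanges two adjacent alternatives in a strict order.

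A *domain* is a set $\mathcal D$ of preference orders. **Throughout, $M$ and $\mathcal D$ are fixed and $\mathcal L\subseteq\mathcal D$.**

For $x\in\mathbb R^M$ and $A\subseteq M$, write $x_A=\sum_{a\in A}x_a$. Let $e_a$ be the unit vector of $a$, and put
$$Z(R)=\{x: x_C=0\text{ for every indifference class }C\text{ of }R\}=\operatorname{span}\{e_a-e_b: a\,I\,b\}.$$

A *mechanism* for $n$ agents is a map $\varphi:\mathcal D^n\to\Delta(M)$ from profiles $\mathbf R=(R_1,\dots,R_n)$ to lotteries. It is *strategyproof* if
$$\varphi_U(R_i,\mathbf R_{-i})\ge\varphi_U(R_i',\mathbf R_{-i})$$
for all $i$, $\mathbf R$ and $R_i'\in\mathcal D$, and every upper contour set $U=\{b: b\,R_i\,a\}$ of $R_i$. We use the same definition for maps into $\mathbb R^M$.

An instance of the problem DESIGN($\mathcal D$) lists profiles $\mathbf R^1,\dots,\mathbf R^k\in\mathcal D^n$, not necessarily distinct. Profile $\mathbf R^j$ has a rational probability $\pi_j$ and a rational vector $\omega^j\in[0,1]^M$ of values to the designer. The number $n$ is part of the input. Let
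$$\mathrm{OPT}=\max_\varphi\ \sum_{j=1}^k\pi_j\,\langle\omega^j,\varphi(\mathbf R^j)\rangle,$$
where $\varphi$ ranges over the mechanisms that are strategyproof on all of $\mathcal D^n$. The problem is to decide whether OPT exceeds a given rational threshold.

## 3 Tie Cycles and Building Blocks

We first define the condition that separates easy from hard domains.

**Definition 1.** The *tie graph* of two orders $R,R'$ is the simple graph on $M$ whose edges are the pairs tied in $R$ or in $R'$. A domain has a *tie cycle* if the tie graph of some $R,R'\in\mathcal D$, possibly equal, contains a cycle.

There are two ways to obtain a tie cycle. One order may tie three alternatives, which gives a triangle. Otherwise every order ties only disjoint pairs, and a cycle alternates between two orders, as with $\{a,b\}\,P\,\{c,d\}$ and $\{a,c\}\,P'\,\{b,d\}$.

Fix an enumeration of $M$, and let $\tau R$ be the refinement of $R$ that breaks ties in favor of later alternatives. In this section and in the results on domains without a tie cycle, we write each pair as $ab$ with $a$ enumerated before $b$. The next two definitions describe the building blocks of mechanisms on those domains.

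**Definition 2.** A *unilateral term* is a map $\mu:\mathcal L\to\mathbb R^M$ such that every swap that raises an alternative $c$ above an alternative $d$ adds a nonnegative multiple of $e_c-e_d$ to $\mu$.

Suppose that $\mathcal D$ has no tie cycle and that unilateral terms $\mu_1,\dots,\mu_n$ are given. If $R$ ties $ab$, then $b$ is directly above $a$ in $\tau R$. Let $\lambda_i(R,ab)\ge0$ be the multiple of $e_a-e_b$ that swapping them adds to $\mu_i$.

The *state* of an order $R$ on a pair $ab$ is
$$s_{ab}(R)=\begin{cases}+&\text{if }a\,P\,b,\\ -&\text{if }b\,P\,a,\\ R&\text{if }a\,I\,b.\end{cases}$$
Thus the state of an indifferent agent is the entire report. We write $s_{ab}(\mathbf R)$ for the vector of all $n$ states.

**Definition 3.** A *pair term* for $ab$, given $\mu_1,\dots,\mu_n$, is a real function $g$ of state vectors such that
$$g(-,s_{-i})\le g(+,s_{-i}),\qquad g(-,s_{-i})\le g(R,s_{-i})\le g(+,s_{-i})+\lambda_i(R,ab)\tag{1}$$
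for all $i$, all $s_{-i}$, and all $R\in\mathcal D$ that tie $ab$.

A pair term is a vote between $a$ and $b$. When an agent is indifferent, the vote may also use the probability that this agent would otherwise move unilaterally.

## 4 Decomposition and Complexity Results

**Theorem 1.** *Suppose that $\mathcal D\supseteq\mathcal L$ has no tie cycle. A mechanism $\varphi:\mathcal D^n\to\Delta(M)$ is strategyproof if and only if there are unilateral terms $\mu_i$ and pair terms $g_{ab}$ such that*
$$\varphi(\mathbf R)=\sum_{i=1}^n\mu_i(\tau R_i)+\sum_{ab}g_{ab}\big(s_{ab}(\mathbf R)\big)(e_a-e_b).\tag{2}$$

*Remark 1.* The coupling through $\lambda_i$ produces mechanisms that cannot be obtained by mixing deterministic ones. Let $M=\{a,b,c\}$, $n=2$ and $\mathcal D=\mathcal L\cup\{R\}$, where $a\,I\,b\,P\,c$. Let each $\mu_i$ give $1/2$ to the top alternative. Put $g_{ab}(R,R)=1/2$, and let all other values of pair terms be zero. This satisfies (1).

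In a mixture of deterministic strategyproof mechanisms equal to this one, every component would be dictatorial on strict profiles, with total weight $1/2$ for each dictator. When agent 1 reports $R$ and agent 2 ranks $a,b,c$, the components of dictator 2 already supply all the probability of $a$. So those of dictator 1 do not select $a$ there, and hence not at $(R,R)$ either. By symmetry, no component selects $a$ at $(R,R)$, although $\varphi_a(R,R)=1/2$.

Our main result shows that tie cycles mark the exact limit of efficient design.

**Theorem 2.** *Fix $M$ and a domain $\mathcal D\supseteq\mathcal L$.*

1. *If $\mathcal D$ has no tie cycle, then DESIGN($\mathcal D$) is in P. An optimal mechanism can be computed in polynomial time, in a form that can be evaluated at any profile in polynomial time.*
2. *If $\mathcal D$ has a tie cycle, then DESIGN($\mathcal D$) is EXP-complete. It is also PSPACE-hard to distinguish $\mathrm{OPT}=1/2$ from $\mathrm{OPT}\ge1/2+1/S$, where $S$ is given in unary. Both hardness results hold for equally likely list entries, values in $\{0,1\}$, and instances on which every constant mechanism has value $1/2$.*

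In the second case, it is thus intractable even to decide whether asking for preferences is of any use.

**Corollary 1.** *In each case below, design is either in P, as indicated, or EXP-complete.*

1. *On the full domain of weak preferences, it is in P exactly when $m=2$.*
2. *For $m=3$ and $\mathcal D\supseteq\mathcal L$, it is in P exactly when $\mathcal D$ excludes complete indifference.*
3. *If $\mathcal D\supseteq\mathcal L$ is closed under relabeling alternatives, it is in P exactly when every order in $\mathcal D$ ties at most one pair.*

*Proof.* If every order ties at most one pair, tie graphs have at most two edges. A three-way tie gives a triangle. An order that ties two disjoint pairs forms a cycle of length four with a relabeled copy of itself. ∎

*Remark 2.* By the time hierarchy theorem, P ≠ EXP. So on a domain with a tie cycle, no polynomial-time procedure can write down a linear program that describes the lotteries jointly attainable at a list of profiles, even with auxiliary variables. This conclusion uses no complexity assumption.

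*Remark 3.* Hardness persists when the designer maximizes the sum of the agents' utilities under a listed prior over utility profiles. Add two agents who report the same two opposite strict orders in every listed profile. This leaves OPT unchanged. Every vector is a sum of two utility functions consistent with these orders, so utilities can be chosen to sum to $\omega^j$ at $\mathbf R^j$.

*Remark 4.* Our hard priors are correlated, and mechanisms may treat agents differently. We make no claim about independent priors or about design under an anonymity requirement.

## Proof of Theorem 1

We first record the local form of strategyproofness that we use (Lemma 1). We then derive the form (2) (Lemma 2) and identify the inequalities (1) (Lemma 3).

Lemma 1 adapts the swap and separation axioms of Mennle and Seuken (2020, 2021) to $\mathcal D$; see also Gibbard (1977) and Carroll (2012). Each condition refers to one agent, with the other reports fixed and omitted.

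**Lemma 1.** *Let $\varphi:\mathcal D^n\to\mathbb R^M$. If $\varphi$ is strategyproof, then:*

- *(a) its restriction to the agent's strict reports is a unilateral term;*
- *(b) if $L$ refines $R$, then $\varphi(R)-\varphi(L)\in Z(R)$, and $\varphi_a(R)\le\varphi_a(L)$ whenever $L$ ranks $a$ first within its class of $R$.*

*Conversely, $\varphi$ is strategyproof if it always satisfies (a) and*

- *(c) $\varphi(R)\in\operatorname{conv}\{\varphi(L):L\text{ refines }R\}$ for all $R\in\mathcal D$.*

*Proof.* If $U$ is an upper contour set of two reports, strategyproofness gives them the same $\varphi_U$. Two orders related by a swap share all upper contour sets but one, and the remaining one determines the sign in (a). A refinement of $R$ has all upper contour sets of $R$, which gives the first part of (b). For the second part, let $U$ consist of the classes above $a$, and apply strategyproofness at $L$ to $U\cup\{a\}$.

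Conversely, any strict order can be turned into a strict order $L$ by swaps that each put a pair in the order of $L$. By (a), these swaps never lower $\varphi_U$ for an upper contour set $U$ of $L$. Hence, if $U$ is an upper contour set of $R$, every refinement of $R$ maximizes $\varphi_U$ among strict reports. By (c), $R$ attains this maximum and no report exceeds it. ∎

**Lemma 2.** *If $\mathcal D$ has no tie cycle, every strategyproof mechanism has the form (2) with unilateral terms $\mu_i$ and some real functions $g_{ab}$.*

*Proof.* Let $T_i$ be the operator $(T_i\varphi)(\mathbf R)=\varphi(\tau R_i,\mathbf R_{-i})$. These operators commute, so
$$\varphi=\sum_{J\subseteq\{1,\dots,n\}}\psi^J,\qquad \psi^J=\prod_{j\in J}(1-T_j)\prod_{i\notin J}T_i\ \varphi.$$

Gibbard (1977) proved that a strategyproof mechanism on $\mathcal L^n$ is a convex combination of strategyproof mechanisms, each of which depends on one agent only or is supported on one fixed pair. By Lemma 1(a), a component of the second kind depends only on how the agents compare that pair. So $\psi^\emptyset$ has the form (2), with constants absorbed in $\mu_1$.

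Now let $J\ne\emptyset$. By Lemma 1(b), $\psi^J(\mathbf R)\in Z(R_j)$ for every $j\in J$. The vectors $e_a-e_b$ along the edges of a forest are linearly independent. Hence the expansions of $\psi^J(\mathbf R)$ in the tied pairs of any two agents of $J$ coincide, and
$$\psi^J(\mathbf R)=\sum_{ab\text{ tied by all }j\in J}\gamma^J_{ab}(\mathbf R)\,(e_a-e_b).$$
Put $\gamma^J_{ab}(\mathbf R)=0$ for all other pairs.

Fix $\mathbf R_J$. For $i\notin J$, the vector $\psi^J$ depends on $R_i$ only through $\tau R_i$, and a swap of $c,d$ in this order changes it by a multiple of $e_c-e_d$. The pairs in the sum are disjoint, so the swap can change $\gamma^J_{ab}$ only if $\{c,d\}=\{a,b\}$. Strict orders that agree on $ab$ are connected by swaps of other pairs. Therefore $\gamma^J_{ab}$ is a function of $s_{ab}(\mathbf R)$: this vector tells us whether all agents in $J$ tie $ab$, and if they do, it determines $\mathbf R_J$ and how each $\tau R_i$ orders $ab$. Summing over $J$ proves the lemma. ∎

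**Lemma 3.** *Suppose that $\mathcal D$ has no tie cycle. The representation in Lemma 2 can be chosen to satisfy (1). Conversely, every map (2) built from unilateral terms and pair terms is strategyproof.*

*Proof.* For each $i$ and $ab$, let $\lambda$ be the least multiple of $e_a-e_b$ added to $\mu_i$ by a swap that raises $a$ above $b$. Subtract $\lambda(e_a-e_b)$ from $\mu_i(L)$ whenever $L$ ranks $a$ above $b$, and add $\lambda$ to $g_{ab}(s)$ whenever $s_i=+$. This preserves (2), and $\mu_i$ remains a unilateral term. Now some swap of $ab$ leaves $\mu_i$ unchanged, so Lemma 1(a) gives the first inequality in (1). Conversely, that inequality implies (a) for any unilateral terms.

Next, fix $i$, the other reports, and $R\in\mathcal D$, and omit the other agents' states. The values of $\varphi$ at the refinements of $R$ are the corners of the box
$$\varphi(\tau R)+\sum_{ab\text{ tied in }R}\big[0,\ \lambda_i(R,ab)+g_{ab}(+)-g_{ab}(-)\big]\,(e_a-e_b),$$
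because the tied pairs are disjoint and a swap changes only its own two coordinates. Moreover,
$$\varphi(R)=\varphi(\tau R)+\sum_{ab\text{ tied in }R}\big(g_{ab}(R)-g_{ab}(-)\big)(e_a-e_b).$$
The remaining inequalities in (1) say exactly that $\varphi(R)$ lies in the box. They follow from Lemma 1(b), applied to $a$ and to $b$, and they imply (c). ∎

Lemmas 2 and 3 prove Theorem 1.

## Proof of Theorem 2

Lemma 4 proves the first part. For the second part, we start from a hard family of games (Lemma 5). We express a game by constraints on large tables of numbers (Lemma 6), express these constraints by monotone functions on a network (Lemma 7), and realize the network by preference profiles (Lemma 8). Only the last step uses the tie cycle.

**Lemma 4.** *If $\mathcal D$ has no tie cycle, an optimal mechanism can be computed and evaluated in polynomial time.*

*Proof.* Fix a pair $ab$. Define a directed distance between states of agent $i$ by
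$$D_i(\sigma,\sigma)=D_i(-,\sigma)=0\ \text{ for every state }\sigma,\qquad D_i(R,+)=\lambda_i(R,ab),$$
and $D_i=\infty$ otherwise. The sum $D(s,s')=\sum_iD_i(s_i,s_i')$ satisfies the triangle inequality. Changing one state at a time shows that (1) is equivalent to
$$g_{ab}(s)-g_{ab}(s')\le D(s,s')\quad\text{for all }s,s'.\tag{3}$$
Whether $D(s,s')$ is finite does not depend on the $\mu_i$. When it is finite, it is linear in them.

For each alternative, add to the list, with probability zero, a strict profile in which everyone ranks it last. Let $\Sigma_{ab}$ consist of $(+,\dots,+)$ and the state vectors of all listed profiles. Consider the linear program with variables $\mu_i(L)$ and $g_{ab}(s)$ for $s\in\Sigma_{ab}$. It maximizes the designer's objective subject to three requirements: each $\mu_i$ is a unilateral term, (3) holds on each $\Sigma_{ab}$, and (2) is a lottery at every listed profile. This program has polynomial size. By Theorem 1, every strategyproof mechanism gives a feasible point with the same value.

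Conversely, extend a feasible point by the formula of McShane (1934):
$$g_{ab}(s)=\min_{s'\in\Sigma_{ab}}\big(g_{ab}(s')+D(s,s')\big).$$
The minimum is finite because $(+,\dots,+)\in\Sigma_{ab}$. The formula preserves the given values and satisfies (3) by the triangle inequality. By Lemma 3, the resulting map (2) is strategyproof. Its coordinate sum is constant, and hence equals one. By strategyproofness for $U=M\setminus\{a\}$, the coordinate $\varphi_a$ is smallest when everyone ranks $a$ strictly last, where it is nonnegative. So the map is a mechanism, and it can be evaluated in polynomial time. ∎

**Definition 4.** A *game* has positions $x\in\{0,1\}^\kappa$, a start $x^*$, and an integer $r\ge2$ given in unary. Boolean circuits specify a set of *bad* positions and, for each move $\sigma\in\{0,1\}$, two successors $x[\sigma,0]$ and $x[\sigma,1]$. Position $0$ is not bad and is its own only successor. The *value* is $\operatorname{val}(x)=1$ at bad positions, and elsewhere
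$$\operatorname{val}(x)=\Big(1-\frac1r\Big)\min_\sigma\frac{\operatorname{val}(x[\sigma,0])+\operatorname{val}(x[\sigma,1])}2 .$$

By contraction, these equations have a unique solution, with values in $[0,1]$ and $\operatorname{val}(0)=0$. The next lemma is standard for succinct Markov decision processes; compare Littman (1997).

**Lemma 5.** *Deciding whether $\operatorname{val}(x^*)>0$ is EXP-hard. Distinguishing $\operatorname{val}(x^*)=0$ from $\operatorname{val}(x^*)\ge1/8$ is PSPACE-hard.*

*Proof.* Every language in EXP is decided by an alternating polynomial-space machine (Chandra et al., 1981). We may assume that it has binary branching and halts on all branches. Use its configurations as positions. The move resolves existential choices, and the second index resolves universal ones. Rejecting halting configurations are bad, and accepting ones lead to $0$. With $r=2$, induction shows that $\operatorname{val}(x^*)=0$ exactly when the machine accepts. EXP is closed under complement.

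Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992). Pad it to $r$ rounds, each consisting of one prover bit and one coin. Use partial transcripts as positions. Rejecting complete transcripts are bad, and accepting ones lead to $0$. Then $\operatorname{val}(x^*)$ is the least rejection probability multiplied by $(1-1/r)^r\ge1/4$. ∎

A *subcube* of $\{0,1\}^N$ is a set obtained by fixing some coordinates.

**Definition 5.** A *table system* has unknown functions $G_v:\{0,1\}^N\to\mathbb R$, called tables, together with the table $G_0=0$. It has constraints of two kinds:

- (C) $G_u\le G_v$ on a given subcube;
- (I) $G_v-G_u$ does not depend on a given variable.

In an *$\eta$-solution*, each inequality (C) holds up to $\eta$, and flipping the variable in (I) changes $G_v-G_u$ by at most $\eta$. Equality on a subcube abbreviates two constraints (C).

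**Lemma 6.** *From a game, one can compute in polynomial time a table system and a point $y^*$ such that the constraint $G_0\le G_1$ on $\{y^*\}$ belongs to the system and:*

- *(a) if $\operatorname{val}(x^*)=0$, every $\eta$-solution satisfies $G_1(y^*)\le21rN\eta$;*
- *(b) some $0$-solution has all entries in $[0,2r]$ and satisfies $G_1(y^*)=\operatorname{val}(x^*)$.*

*Proof.* The $N$ variables consist of blocks $x,x^1,\dots,x^{2r}$ of $\kappa$ bits each, and one variable for each internal gate of the three circuits below. Let $y^*=(x^*,0)$. Require that $G_1$ depend on no variable outside $x$, that $G_1=G_0$ on $x=0$, and that $G_0\le G_1$ on $\{y^*\}$.

Given an $\eta$-solution, put $H(x)=G_1(x,0)$. We say that a table *represents* a function with error $\delta$ if they differ by at most $\delta$ everywhere. So $G_1$ represents $H(x)$ with error $N\eta$, and $|H(0)|\le\eta$.

*Substitution.* Suppose that $G$ represents $F$, and consider an assignment $y_l:=f(y_i,y_j)$, where $f$ is Boolean and $l\notin\{i,j\}$. Add a table $G'$ that does not depend on $y_l$ and equals $G$ on the at most four subcubes where $y_l=f(y_i,y_j)$. Then $G'$ represents the result of this substitution in $F$, and the error grows by at most $2\eta$. Substituting $x:=x^j$ bit by bit in $G_1$ gives a table $A_j$ that represents $H(x^j)$ with error $3N\eta$.

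*Addition.* Let $S_0=G_0$. For $j=1,\dots,2r$, add a table $S_j$ such that $S_j-A_j$ depends on no variable of $x^j$, and $S_j=S_{j-1}$ on $x^j=0$. If $y^\circ$ is $y$ with block $x^j$ set to zero, then $S_j(y)$ is within $(\kappa+1)\eta$ of
$$S_{j-1}(y^\circ)+A_j(y)-A_j(y^\circ).$$
By induction, $S_j$ represents $H(x^1)+\dots+H(x^j)$ with error $9jN\eta$.

*The game inequalities.* Take three circuits with input $x$ whose output gates are variables of the blocks $x^j$. The first writes $x$ into all $2r$ blocks if $x$ is not bad, and writes $0$ otherwise. For each $\sigma\in\{0,1\}$, another circuit writes $r-1$ copies of $x[\sigma,0]$ and $r-1$ copies of $x[\sigma,1]$ into the first $2r-2$ blocks.

Substitute the first circuit into $S_{2r}$, and each of the other two into $S_{2r-2}$, gate by gate in reverse order of evaluation. Each of the three resulting tables has error at most $20rN\eta$. Require the first to be at most each of the other two everywhere. For every position $x$ that is not bad and each $\sigma$, we obtain
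$$2rH(x)\le(r-1)\big(H(x[\sigma,0])+H(x[\sigma,1])\big)+41rN\eta.\tag{4}$$

For (a), let $x$ maximize $H$ among positions of value zero. It is not bad, and for some $\sigma$ both successors have value zero. Then (4) gives $2H(x)\le41rN\eta$, and $G_1(y^*)=H(x^*)\le H(x)$.

For (b), take $H=\operatorname{val}$ and let every table equal the function it represents. The substitution and addition constraints hold because $\operatorname{val}(0)=0$. The last two constraints hold at bad positions because their left side is zero, and elsewhere by Definition 4. ∎

**Definition 6.** A *network* consists of a dimension $\ell$ and a directed graph with a loop at every vertex and no other directed cycle. Loops count as arcs. All functions below map $\{0,1\}^\ell$ to $\mathbb R$.

- A *reading* assigns a nondecreasing function $d_{uv}$ to each arc $(u,v)$, such that $d_{uv}=\beta_v-\alpha_u+c_{uv}$ for some functions $\alpha_u,\beta_v$ and constants $c_{uv}$.
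- A *potential* assigns a function $h_v$ to each vertex, such that $h_v-h_u$ is nondecreasing for each arc $(u,v)$. It induces the reading $d_{uv}=h_v-h_u$.
- An *increment* is an expression $d_{uv}(y')-d_{uv}(y)$ with $y\le y'$.

One increment controls exponentially many values: the increment from the bottom to the top of a subcube bounds the variation of $d_{uv}$ on that whole subcube.

**Lemma 7.** *From a game, one can compute in polynomial time a network, a sum of increments $\Pi$, and an increment $\Omega$ such that, with $N$ as in Lemma 6:*

- *(a) if $\operatorname{val}(x^*)=0$, every reading satisfies $\Omega\le43rN\,\Pi$;*
- *(b) some potential with values in $[0,8r(N+1)]$ has $\Pi=0$ and $\Omega=\operatorname{val}(x^*)$.*

*Proof.* Take the system of Lemma 6, and let $\ell=N+1$. Write $\partial_if$ for the change in $f$ when $y_i$ goes from $0$ to $1$. Start with one vertex for each table. A *slope condition* $(u,v,i,Q)$, where $Q$ is a subcube in which $y_i$ is free, stands for
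$$\partial_ih_u\le\partial_ih_v\quad\text{on }Q.$$
Replace each constraint (C) on $Q$ by the condition $(u,v,\ell,Q\times\{0,1\})$. Replace each constraint (I) on variable $i$ by $(u,v,i,\{0,1\}^\ell)$ and $(v,u,i,\{0,1\}^\ell)$.

If functions $h_v$ satisfy all slope conditions up to $\eta$, then the tables $G_v=\partial_\ell(h_v-h_0)$ form a $2\eta$-solution. Conversely, a $0$-solution gives functions $h_v=y_\ell G_v$ that satisfy the slope conditions exactly.

For each slope condition $(u,v,i,Q)$, add new vertices $w_1,\dots,w_\ell$, a path
$$v=w_0\to w_1\to\dots\to w_\ell,$$
and a *closing arc* $u\to w_\ell$. Add all loops. There are no other cycles, since every other arc enters a new vertex from an original vertex or from its predecessor on the path.

To *freeze* an arc on a subcube means to add to $\Pi$ its increment from the bottom to the top of that subcube. For $j\ne i$, freeze the $j$th path arc on each of the subcubes $y_j=0$ and $y_j=1$. Freeze the $i$th path arc on $Q$. Freeze every loop on the whole cube. Let $\Omega=\partial_\ell d_{0w_\ell}(y^*)$, for the closing arc that belongs to the constraint $G_0\le G_1$ on $\{y^*\}$.

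For (a), take a reading and put $h_v=\alpha_v$. For every arc, $h_v-h_u$ equals $d_{uv}-d_{vv}$ up to a constant. Hence, for each slope condition,
$$\partial_i(h_v-h_u)=\partial_id_{uw_\ell}-\sum_{j=1}^{\ell}\partial_id_{w_{j-1}w_j}+\sum_{j=1}^{\ell-1}\partial_id_{w_jw_j}.$$
Every edge of $Q$ in direction $i$ lies in a frozen subcube of each path arc. So on $Q$ the middle sum is at most $\Pi$. The last sum is nonnegative. Therefore
$$\partial_i(h_v-h_u)\ge\partial_id_{uw_\ell}-\Pi\ge-\Pi\quad\text{on }Q.$$
We obtain a $2\Pi$-solution with $G_1(y^*)\ge\Omega-\Pi$. Lemma 6(a) gives $\Omega\le(42rN+1)\Pi$.

For (b), put $h_v=y_\ell G_v$ on the original vertices, using the solution of Lemma 6(b). Along the path for $(u,v,i,Q)$, let
$$h_{w_j}-h_{w_{j-1}}=\begin{cases}4r\,y_j&\text{if }j\ne i,\\[2pt] 4r\Big(y_i\,\mathbf 1[y\notin Q]+\sum_{l\text{ fixed in }Q}y_l\Big)&\text{if }j=i.\end{cases}$$
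These differences are nondecreasing, and constant on their frozen subcubes. So $\Pi=0$.

It remains to check the closing arc. Every slope of $h_v-h_u$ is at least $-4r$. The path adds at least $4r$ on every edge of the cube, except on edges of $Q$ in direction $i$. There it adds zero, and the slope condition applies. So $h_{w_\ell}-h_u$ is nondecreasing, and $\Omega=G_1(y^*)=\operatorname{val}(x^*)$. All values lie between $0$ and $2r+4rN+4r(N+1)$. ∎

The next lemma is the central step. One group of agents encodes a point of the cube by reporting or not reporting a tie. A second group selects an arc.

**Lemma 8.** *Suppose that $\mathcal D$ has a tie cycle. There are an alternative $a$ and a constant $\gamma>0$ with the following property. For any network with vertex set $V$ and dimension $\ell$, there are profiles $\mathbf R(u,v,y)$ of $n=\ell+|V|$ agents, indexed by arcs $(u,v)$ and $y\in\{0,1\}^\ell$ and each computable in polynomial time, such that:*

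- *(a) for every strategyproof $\varphi$, the functions $d_{uv}(y)=\varphi_a(\mathbf R(u,v,y))$ form a reading;*
- *(b) for every potential $h$ with values in $[0,B]$, where $B\ge1$, some strategyproof mechanism has $d_{uv}=\varepsilon(h_v-h_u)+c_{uv}$, where $\varepsilon=\gamma/(Bn^3)$ and the $c_{uv}$ are constants.*

*Proof.* We choose alternatives $a,b$, orders $X,Y\in\mathcal D$, strict orders $O,O'$, and a vector $z$.

*Case 1: some $X\in\mathcal D$ ties three alternatives $a,b,c$.* Let $O$, $Y$ and $O'$ be the strict orders that begin with
$$O:\ b,c,a,\qquad Y:\ b,a,c,\qquad O':\ c,a,b,$$
and rank the remaining alternatives identically. Let $z=e_a-e_c$.

*Case 2: no order in $\mathcal D$ ties three alternatives.* Then some $X,Y\in\mathcal D$ have a cycle whose edges are alternately tied only in $X$ and only in $Y$. Let $\{a,b\}$ be an edge of this cycle that is tied in $X$. Let $z$ alternate between $1$ and $-1$ along the cycle, with $z_a=1$, and vanish elsewhere. Then $z\in Z(X)\cap Z(Y)$. Let $O$ be a refinement of $Y$, and let $O'$ be its reverse.

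In both cases, $z$ and $e_a-e_b$ belong to $Z(X)$. Moreover, $O$ and $Y$ compare $a$ and $b$ in the same strict way, and $O'$ compares them in the opposite way. Let $X^+$ be a refinement of $X$ that ranks $a$ first within its class.

There are $\ell$ *data agents*, and one *control agent* for each vertex. Let $\operatorname{Out}(u)$ be the set of heads of arcs leaving $u$. These sets are distinct, because $u\in\operatorname{Out}(u)$ and there are no cycles of length two. Define the profile $\mathbf R(u,y)$ as follows:

- data agent $i$ reports $X$ if $y_i=0$, and $X^+$ if $y_i=1$;
- control agent $w$ reports $O$ if $w\in\operatorname{Out}(u)$, and $O'$ otherwise.

The profile $\mathbf R(u,v,y)$ arises from $\mathbf R(u,y)$ when agent $v$ switches from $O$ to $Y$.

**Part (a).** By Lemma 1(b), each $d_{uv}$ is nondecreasing. Fix $v$ and $y$, and let the other control agents report any strict orders. Let $E\in\mathbb R^M$ be the change in $\varphi$ caused by the switch of $v$ from $O$ to $Y$ at data $y$, minus the change caused by the same switch at data $(1,\dots,1)$. By Lemma 1(a), a swap of alternatives $a',b'$ by another control agent changes $E$ by a multiple of $e_{a'}-e_{b'}$.

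In Case 1, $E$ is always a multiple of $e_a-e_c$. The orders $O$ and $O'$ are connected by a swap of $b,c$ and a swap of $a,b$. Neither can change $E$.

In Case 2, Lemma 1(b) shows that $E$ always lies in $Z(X)\cap Z(Y)$. So a swap can change $E$ only if its pair is tied in both $X$ and $Y$. No such pair contains $a$.

In both cases, $E_a$ is therefore the same for all assignments of $O$ and $O'$ to the other control agents. Call this number $\beta_v(y)$. Then
$$d_{uv}(y)=\varphi_a(\mathbf R(u,y))+\beta_v(y)+c_{uv},$$
where $c_{uv}$ is the effect of the switch on $\varphi_a$ at data $(1,\dots,1)$. This is a reading.

**Part (b).** We perturb a mechanism that has slack in its incentive constraints. For a strict order $L$, let $\nu(L)$ give probability $2(m+1-j)/(m(m+1))$ to the alternative in position $j$. Put
$$F(R)=\operatorname{conv}\{\nu(L):L\text{ refines }R\}.$$
This polytope is a product of permutohedra, one for each class, and its affine hull is parallel to $Z(R)$. The refinements of $X$ that rank $a$ first within its class span a facet of $F(X)$, on which coordinate $a$ is maximal. Let $\nu(X)$ be the barycenter of that facet. In Case 2, let $\nu(Y)$ be the barycenter of $F(Y)$. Then $\nu_a(X)=\nu_a(X^+)$, and there is a constant $\rho>0$ such that, whenever $\|\delta\|_\infty\le\rho$,
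$$\begin{aligned}\nu(X)+\delta&\in F(X)&&\text{if }\delta\in Z(X)\text{ and }\delta_a\le0,\\ \nu(Y)+\delta&\in F(Y)&&\text{if }\delta\in Z(Y).\end{aligned}\tag{5}$$

The mechanism first applies $\tau$ to every report, except a report $X$ by a data agent or $Y$ by a control agent. From the resulting profile $\mathbf R$ it reads off:

- the vector $y$, with $y_i=0$ exactly when data agent $i$ reports $X$;
- the set $p$ of control agents who compare $a$ and $b$ as $O$ does;
- the set $q$ of control agents who rank $a$ above $c$ (Case 1) or report $Y$ (Case 2).

At $\mathbf R(u,v,y)$ we have $p=\operatorname{Out}(u)$ and $q=\{v\}$. Put $K(y)=2B\sum_iy_i$ and
$$f(p,y)=\begin{cases}-h_u(y)&\text{if }p=\operatorname{Out}(u),\\K(y)&\text{otherwise,}\end{cases}\qquad f'(q,y)=\begin{cases}h_v(y)&\text{if }q=\{v\},\\K(y)&\text{otherwise.}\end{cases}$$
In Case 1, let $t(w)$ be the favorite of control agent $w$ among $a,b,c$, and define
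$$\xi=f(p,y)(e_a-e_b)+f'(q,y)\,z+K(y)\sum_{w\in V}\big(e_{t(w)}-e_b\big).$$
In Case 2, define $\xi$ by the first two terms only. The mechanism is
$$\varphi=\frac1n\sum_{i=1}^n\nu(R_i)+\varepsilon\,\xi .$$
We have $\xi\in Z(X)$ and $\|\xi\|_\infty\le6Bn^2$. Choose a rational $\gamma>0$ with $12\gamma\le\min\{\rho,\,2/(m(m+1))\}$. Then $\varphi$ takes values in $\Delta(M)$, and any two values of $n\varepsilon\xi$ differ by at most $12\gamma$ in each coordinate.

In Case 1, $t(w)=a$ exactly when $w\in q\setminus p$. In Case 2, $q\subseteq p$. So in both cases
$$\xi_a=f(p,y)+f'(q,y)+|q\setminus p|\,K(y).$$
If $p=\operatorname{Out}(u)$ and $q=\{v\}$ for an arc $(u,v)$, this equals $h_v-h_u$. Otherwise it contains a term $K(y)$, whose slope $2B$ outweighs any negative slopes of the other terms. Thus $\xi_a$ is always nondecreasing in $y$. Since $\nu_a(X)=\nu_a(X^+)$, we also get $d_{uv}=\varepsilon(h_v-h_u)+c_{uv}$.

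It remains to verify conditions (a) and (c) of Lemma 1. Condition (c) is immediate for reports to which $\tau$ is applied.

For a data agent, $\xi$ is the same at all strict reports, so (a) holds. Reporting $X$ instead changes $\xi$ by a vector in $Z(X)$ with nonpositive coordinate $a$. So (c) follows from (5).

For a control agent, a swap that raises $a'$ above $b'$ changes every term of $\xi$ by a multiple of $e_{a'}-e_{b'}$. It adds $2(e_{a'}-e_{b'})/(m(m+1))$ to $\nu$, which outweighs the change in $n\varepsilon\xi$. So (a) holds. In Case 2, all refinements of $Y$ give the same $\xi$, and reporting $Y$ instead changes it by a multiple of $z\in Z(Y)$. So (c) follows from (5). ∎

We can now complete the proof of Theorem 2. The linear program over all profiles has $m|\mathcal D|^n$ variables and exponentially many constraints. Hence DESIGN($\mathcal D$) is in EXP.

For hardness, apply Lemmas 7 and 8 to a game. Repeating increments according to their coefficients, we can write
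$$\Omega-43rN\,\Pi=\sum_{j=1}^J\big(\varphi_a(\mathbf R^j)-\varphi_a(\bar{\mathbf R}^j)\big)$$
for polynomially many explicit profiles. List these $2J$ profiles with equal probabilities. At $\mathbf R^j$, give value one to $a$ and zero to all other alternatives. At $\bar{\mathbf R}^j$, do the opposite. A mechanism then has value
$$\frac12+\frac{\Omega-43rN\,\Pi}{2J},$$
and every constant mechanism has value $1/2$.

If $\operatorname{val}(x^*)=0$, Lemmas 7(a) and 8(a) give $\mathrm{OPT}=1/2$. In general, Lemmas 7(b) and 8(b) give
$$\mathrm{OPT}\ge\frac12+\frac{\varepsilon\operatorname{val}(x^*)}{2J},$$
where $1/\varepsilon$ is polynomially bounded. Both hardness statements now follow from Lemma 5, with threshold $1/2$ and $S=\lceil16J/\varepsilon\rceil$. ∎
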